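# The Tradeoff Between Shift Revisions and Steps in Shifted Barrier Methods for Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far the choice of the shift $f$ can reduce the number of steps needed to solve a linear program with $n$ variables through the problems

$$\text{minimize } \; c^Tx-\varepsilon\sum_{j=1}^n\ln(x_j+f_j)\quad\text{s.t. } Ax=b,\;\; x+f>0 .$$

The dual feasible region is assumed to be bounded and strictly feasible. The pair $(\varepsilon,f)$ moves along a polygonal line with $k$ pieces, which may be chosen with full knowledge of the solution. A fixed shift vector, $f=\varepsilon h$, is an instance of $k=1$. A step is a line segment of approximate solutions. We show that the worst-case number of steps needed to go from the center of the dual feasible region to an arbitrarily small dual gap is $2^{\Theta(n/k)}$, up to factors polynomial in $n$. Thus a number of steps polynomial in $n$ can be guaranteed if and only if $k=\Omega(n/\log n)$.

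The lower bound holds in wide neighborhoods and for every self-concordant barrier, with a loss logarithmic in the width and in the barrier parameter. It uses coefficients whose length is exponential in $n/k$. The upper bound holds in the usual narrow neighborhood. It is an existence result, because its shifts are built from an optimal solution.

**Key Words:** linear program, shifted-barrier function, center, path-following, straight-line complexity, strong polynomiality.

## 1. Introduction

We consider the linear program and its dual

$$\text{LP: minimize } c^Tx \;\text{ s.t. } Ax=b,\ x\ge0, \qquad\quad \text{LD: maximize } b^T\pi \;\text{ s.t. } A^T\pi+s=c,\ s\ge 0,$$

together with the shifted-barrier problems

$$Sh(\varepsilon,f):\qquad \text{minimize } \; c^Tx-\varepsilon\sum_{j=1}^n\ln(x_j+f_j)\quad\text{s.t. } Ax=b,\;\; x+f>0 .$$

Gill et al. [8] allow the shift $f$ to be revised at every iteration. Freund [7] takes the opposite course and sets $f=\varepsilon h$ for one vector $h$. He shows that if $h$ is derived from the center of the dual feasible region, then about $6\sqrt n\,\ln(\varepsilon^0/\varepsilon^*)$ Newton steps reduce $\varepsilon$ from $\varepsilon^0$ to $\varepsilon^*$.

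In that bound the shift is used to control the factor $\sqrt n$. The logarithm, which depends on the size of the data, is left alone. A method that takes long steps can pass over a straight part of its path at little cost, so a shift that straightens the path might remove the logarithm as well. We therefore ask whether a well-chosen shift can do this, and if one shift is not enough, how many times the shift must be revised.

For $f=0$ the logarithm cannot be removed. Allamigeon, Benchimol, Gaubert, and Joswig [1] give linear programs on which every polygonal line near the central path has exponentially many segments. Allamigeon, Gaubert, and Vandame [3] extend this to all self-concordant barriers whose parameter is independent of the data. Shifts escape both results. A shift adds a linear term to the dual barrier function, and this can make the barrier parameter arbitrarily large. Indeed, we will see that a single shift, affine in $\varepsilon$, reduces the example of [1] to polynomially many steps.

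Our answer is in terms of the number $k$ of pieces of the polygonal line traced by $(\varepsilon,f)$. There are two results.

* There is a linear program on which every such line requires $2^{\Omega(n/k)}$ steps, up to a logarithmic factor (Theorem 3.1). The line may depend on the optimal solution, and the starting point is free provided that its dual gap is at least $2^{-n}$ times the largest dual gap.
* For every linear program with a bounded, strictly feasible dual region, some such line can be followed from the dual center in $O(n^{20}2^{5n/k})$ steps, regardless of the data and of the final accuracy (Theorem 4.1).

The second result is not an algorithm, since the line is constructed from an optimal solution. It shows that the first result has the right form. We have not tried to optimize the constants in either exponent.

The closest work on lower bounds, apart from [1] and [3], concerns the simplex method. Black [5] shows that all shadow paths from a given vertex can be exponentially long. Black and Xue [6] show the same for all coherent monotone paths of a given objective. Those paths correspond to a single, infinitely large shift. The idea of distorting an example so that many auxiliary objectives act alike is theirs. Our basic system of inequalities is a rescaled form of the one in [1], and it can also be read as a hyperbolic version of the construction of Ben-Tal and Nemirovski [4]. Our upper bound borrows from Allamigeon et al. [2] the comparison of a central slack with a maximal slack, the notion of a polarized interval, and the use of singular values on such an interval. For $f=0$, they prove an upper bound of $2^n$ times a polynomial. We know of no earlier bound, upper or lower, in terms of the number of revisions.

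Section 2 contains the definitions and one comparison inequality. Section 3 proves the lower bound and Section 4 the upper bound. Section 5 combines the two. One estimate needed in Section 4 is proved in the Appendix.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $e$ is the vector of ones. For vectors $s,y,h$, the corresponding diagonal matrices are $S,Y,H$. The matrix $A$ is $m\times n$ of rank $m$. Its columns are $a_j$, and $A_E$ is the submatrix with columns in $E$. The slack of $\pi$ is $s=c-A^T\pi$, and likewise for $\tilde\pi$, $\hat\pi$, and so on. The symbols $C_1,C_2$ denote positive absolute constants.

## 2. Schedules, Runs, and a Comparison Inequality

Throughout, the dual feasible region $P=\{\pi \mid A^T\pi\le c\}$ is bounded and contains a point with $s>0$. In particular $n\ge m+1$. The *gap* of $\pi\in P$ is the optimal value of LD minus $b^T\pi$. The center $\hat\pi$ of $P$ satisfies $A\hat S^{-1}e=0$. Hence $\sum_j s_j/\hat s_j=n$ on $P$, and so

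$$s\le n\hat s\quad\text{for all }\pi\in P. \tag{2.1}$$

The optimality conditions for $Sh(\varepsilon,f)$ are

$$Ax=b,\qquad y=x+f>0,\qquad s=c-A^T\pi>0, \tag{2.2}$$

together with $Ys=\varepsilon e$. They have a unique solution, which depends smoothly on $(\varepsilon,f)$. Its dual part is the maximizer of $(b+Af)^T\pi+\varepsilon\sum_j\ln s_j$.

As in [7], a pair $(x,\pi)$ satisfying (2.2) is *$\beta$-approximate* if $\|e-Ys/\varepsilon\|\le\beta$, where $0<\beta<1$. We call it *$R$-wide* if

$$\varepsilon/R\le y_js_j\le R\varepsilon,\qquad j=1,\dots,n .$$

A $\beta$-approximate pair is $R$-wide for $R=1/(1-\beta)$.

A *schedule with $k$ pieces* is a continuous map $\lambda\mapsto(\varepsilon(\lambda),f(\lambda))$, with $\varepsilon>0$, whose parameter interval splits into $k$ subintervals on each of which the map moves monotonically along a line segment. The choice $f=\varepsilon h$ has one piece. Moving to a new $h$ at a fixed $\varepsilon$, and then continuing, adds two pieces.

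A *run* along a schedule is a continuous map $\lambda\mapsto(x(\lambda),\pi(\lambda))$ whose value at each $\lambda$ is an approximate solution of $Sh(\varepsilon(\lambda),f(\lambda))$, in one of the two senses above. The run has $N$ *steps* if it traces a polygonal line with $N$ segments. This is the way steps are counted in [1, 2, 3].

**Proposition 2.1 (Comparison with a Feasible Point).** Let $(x,\pi)$ satisfy (2.2), and let $\tilde\pi\in P$. Then

$$(b+Af)^T(\tilde\pi-\pi)+y^T\tilde s=y^Ts. \tag{2.3}$$

If in addition $(x,\pi)$ is $R$-wide and $(b+Af)^T(\tilde\pi-\pi)\ge0$, then $\tilde s\le nR^2s$.

**Proof:** Equation (2.3) follows from $Ay=b+Af$ and $\tilde s-s=-A^T(\tilde\pi-\pi)$. Under the further hypotheses, $\varepsilon\tilde s_j/(Rs_j)\le y^T\tilde s\le y^Ts\le nR\varepsilon$ for each $j$. ■

## 3. A Lower Bound for All Schedules with $k$ Pieces

**Theorem 3.1 (Lower Bound Theorem).** Let $k\ge1$ and $n\ge120k$, and put $r=\lfloor n/(40k)\rfloor$ and $L=2^r$. There is a linear program with $n$ variables, with rational entries of $O(nL)$ bits, and with dual gaps ranging over $[0,2^n]$, that has the following property.

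For every $R\ge1$ and every schedule with at most $k$ pieces, every $R$-wide run that starts with gap at least $1$ and ends with gap at most $2^{-nL}$ has at least

$$\frac{C_1\,2^r}{r+\ln(nR)}$$

steps.

The dual variables will consist of the gap and two blocks. One block carries a chain of inequalities whose last variable can grow like the square root of the gap. The other block lies in a very large box whose size is proportional to that variable. If the shift acts more strongly on the second block than on the first, it can only help to enlarge the box, and the run is forced to follow the square root. We exchange the roles of the blocks $3k$ times, which is more often than the schedule can respond. The proof is divided into three lemmas.

Let $\delta=2^{-L}$, $d=2r+1$, and $\rho_i=2^{2^{r-i}}$ for $i=1,\dots,r$. Note that $r\ge3$, that $\rho_i\ge2$, and that $\rho_1\cdots\rho_r=1/(2\delta)$. For $\alpha>0$, put $u_0=\alpha$ and $v_0=1+\alpha$. Let $Z(\alpha)$ be the set of $z=(u_1,v_1,\dots,u_r,v_r,\psi)\in\mathbb R^d$ satisfying the $3r+3$ inequalities

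$$u_i\le\rho_iu_{i-1},\quad u_i\le\rho_iv_{i-1},\quad \rho_iv_i\le u_{i-1}+v_{i-1}\quad(i=1,\dots,r),\qquad 0\le\psi\le u_r,\quad\psi\le v_r .$$

Let $\zeta\in\mathbb R^d$ be the point with $u_i=v_i=1/(\rho_1\cdots\rho_i)$ and $\psi=\delta$.

**Lemma 3.1 (Properties of the Chain).**

(i) Every $z\in Z(\alpha)$ satisfies $\psi^2\le L\alpha(1+\alpha)$ and $0\le z\le\frac{1+\alpha}{2\delta}e$.

(ii) If $\delta\le\alpha\le1$, then $Z(\alpha)$ contains a point with $\psi=\sqrt\alpha/2$.

(iii) If $\|z-\alpha\zeta\|_\infty\le\alpha\delta/2$, then $z\in Z(\alpha)$.

**Proof:** (i) Nonnegativity passes from $\psi$ to $u_r,v_r$, and from each $u_i$ to $u_{i-1},v_{i-1}$. Next,

$$u_iv_i\le\min(u_{i-1},v_{i-1})(u_{i-1}+v_{i-1})\le2u_{i-1}v_{i-1},$$

so $\psi^2\le u_rv_r\le2^ru_0v_0$. Finally, $\max(u_i,v_i)\le\rho_i\max(u_{i-1},v_{i-1})$.

(ii) Take $u_i=\rho_i\min(u_{i-1},v_{i-1})$ and $v_i=\max(u_{i-1},v_{i-1})/\rho_i$. The product $u_iv_i$ stays equal to $\alpha(1+\alpha)$. The numbers $\theta_i=|\log_2(v_i/u_i)|$ satisfy $\theta_0\le L+1\le2^{r+1}$ and $\theta_i=|\theta_{i-1}-2^{r+1-i}|$. By induction $\theta_i\le2^{r+1-i}$. Thus $\theta_r\le2$, and $\min(u_r,v_r)\ge\sqrt\alpha/2$.

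(iii) The inequalities are homogeneous in $(u_0,v_0,z)$ and are relaxed by increasing $v_0$. So it suffices to check them for $u_0=v_0=1$ and $\|z-\zeta\|_\infty\le\delta/2$. Write $\kappa_i=1/(\rho_1\cdots\rho_i)\ge2\delta$, with $\kappa_0=1$. Then $u_i,v_i\le\kappa_i+\delta/2$, whereas

$$\rho_i\min(u_{i-1},v_{i-1})\ge2\kappa_{i-1}-\delta,\qquad (u_{i-1}+v_{i-1})/\rho_i\ge2\kappa_i-\delta/2 .$$

Both right-hand sides are at least $\kappa_i+\delta/2$. Also $\delta/2\le\psi\le3\delta/2\le\min(u_r,v_r)$. ■

We now define the linear program. The dual variables are $\pi=(t,\xi^0,\xi^1)\in\mathbb R\times\mathbb R^d\times\mathbb R^d$, and superscripts on $\xi$ are read modulo 2. The objective is $b^T\pi=-t$. Let $M=\delta^{-2}$ and $\eta=\delta^5$. For $\ell=1,\dots,3k+1$, define the affine functions

$$\alpha_\ell=\delta+\eta^{-2\ell}t,\qquad z_\ell=\eta^{-\ell}\xi^\ell+\alpha_\ell\zeta,$$

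and let $\psi_\ell$ be the last component of $z_\ell$. The region $P$ is given by $0\le t\le2^n$ and by the following *group* of $7r+5$ inequalities for each $\ell$:

$$z_\ell\in Z(\alpha_\ell),\qquad \eta^{-\ell}\|\xi^{\ell+1}\|_\infty\le M\psi_\ell. \tag{3.1}$$

The total is $(3k+1)(7r+5)+2\le40rk\le n$. We repeat one inequality until there are exactly $n$.

By Lemma 3.1(iii), for $t\ge0$,

$$\text{group $\ell$ is satisfied whenever }\ \|(\xi^0,\xi^1)\|_\infty\le\eta^\ell\alpha_\ell\,\delta/2. \tag{3.2}$$

Hence $P$ is strictly feasible and contains $(t,0,0)$ for all $0\le t\le2^n$. It is bounded by Lemma 3.1(i). The gap of $\pi$ is $t$.

*Window $\ell$* is the set of values of $t$ with $2\delta\le\alpha_\ell\le1$, namely $\delta\eta^{2\ell}\le t\le(1-\delta)\eta^{2\ell}$. The windows are disjoint, they decrease with $\ell$, and they all lie in $(2^{-nL},1)$. Given a shift $f$, let $g^0$ and $g^1$ be the parts of $b+Af$ that multiply $\xi^0$ and $\xi^1$, again with superscripts modulo 2.

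**Lemma 3.2 (The Shift Lifts the Chain).** Suppose $(x,\pi)$ is $R$-wide for $Sh(\varepsilon,f)$, that $t$ lies in window $\ell$, and that $\|g^{\ell+1}\|\ge\|g^\ell\|$. Then $\psi_\ell\ge\sqrt{\alpha_\ell}/(2nR^2)$.

**Proof:** Let $\tilde\psi=\sqrt{\alpha_\ell}/2$. We may assume $\psi_\ell\le\tilde\psi/2$, since otherwise the claim holds.

Define $\tilde\pi$ as follows. It has the same $t$ as $\pi$. The block $\tilde\xi^\ell$ is chosen so that $\tilde z_\ell$ is the point of Lemma 3.1(ii). The block $\tilde\xi^{\ell+1}$ has components $\pm\eta^\ell M\tilde\psi$, with the signs of $g^{\ell+1}$. Then $\tilde\pi$ satisfies group $\ell$, and both of its blocks have maximum norm at most $M\eta^\ell$.

For $\ell'<\ell$ we have $\eta^{\ell'}\alpha_{\ell'}\ge\delta\eta^{\ell-1}$. For $\ell'>\ell$ we have $\eta^{\ell'}\alpha_{\ell'}\ge\eta^{-\ell'}t\ge\delta\eta^{\ell-1}$. Since $M\eta\le\delta^2/2$, (3.2) shows that $\tilde\pi$ satisfies all the other groups. Thus $\tilde\pi\in P$.

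By Lemma 3.1(i), both $z_\ell$ and $\tilde z_\ell$ lie in $[0,1/\delta]^d$. Also $\|g^\ell\|_1\le\sqrt d\,\|g^{\ell+1}\|_1$. Therefore

$$\begin{aligned}\eta^{-\ell}(b+Af)^T(\tilde\pi-\pi)&\ge M(\tilde\psi-\psi_\ell)\|g^{\ell+1}\|_1-\|g^\ell\|_1/\delta\\ &\ge\Big(\frac{M\sqrt\delta}{4}-\frac{\sqrt d}{\delta}\Big)\|g^{\ell+1}\|_1\ \ge\ 0,\end{aligned}$$

where the last step uses $16d\le2^L$. Proposition 2.1, applied to the slack of the inequality $\psi_\ell\ge0$, gives $\tilde\psi\le nR^2\psi_\ell$. ■

**Lemma 3.3 (Counting).** Let $K\ge4L$, let $\ell$ be fixed, and let $V\subset P$ be finite. Suppose that for each $T\in[2\delta,1]$ the convex hull of $V$ contains a point with $\alpha_\ell\le KT$ and $\psi_\ell\ge\sqrt T/K$. Then

$$|V|\ge\left\lfloor\frac{L-1}{11\log_2K}\right\rfloor .$$

**Proof:** We omit the subscript $\ell$. Let $2\delta\le T\le K^{-6}$. The affine function $2K^2\sqrt T\,\psi-\alpha$ is at least $KT$ at the given point, and hence at some member of $V$. At that member $\psi\ge\sqrt T/(2K)$ and $\alpha\le2K^2\sqrt T\,\psi$. Lemma 3.1(i) then gives

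$$\psi^2\le2LK^2\sqrt T\,\psi+4LK^4T\psi^2\le2LK^2\sqrt T\,\psi+\psi^2/2 .$$

Thus $K^{-2}\sqrt T\le\psi\le K^3\sqrt T$. For $T=K^{-11},K^{-22},\dots$ these ranges are disjoint. So each such $T$ that is at least $2\delta$ requires its own member of $V$. ■

**Proof of Theorem 3.1.** For each $\ell$, let $I_\ell$ be the parameter interval that ends when $t$ first reaches the bottom of window $\ell$, and begins at the last earlier time when $t$ is at the top of that window. The intervals $I_1,I_2,\dots$ are disjoint and occur in this order. On $I_\ell$, the gap stays in window $\ell$ and takes every value in it.

Suppose each $I_\ell$ contained a time at which $\|g^{\ell+1}\|<\|g^\ell\|$. Then $\|g^1\|^2-\|g^0\|^2$ would take strictly alternating signs at $3k+1$ successive times. Four consecutive ones among these times would belong to one piece of the schedule. On one piece this expression is a quadratic function of the position along a segment, so it cannot change sign three times.

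Hence for some $\ell$ the hypothesis of Lemma 3.2 holds throughout $I_\ell$. If the run has $N$ steps, let $V$ consist of the dual parts of its $N+1$ corners. Lemma 3.3 with $K=4LnR^2$ gives $N+1\ge\lfloor(L-1)/(11\log_2K)\rfloor$. Since $N\ge1$, the theorem follows. ■

The proof uses only the dual part of the run. It also covers barrier terms with unequal, varying weights of bounded ratio, because that ratio can be absorbed into $R$. The logarithmic barrier itself is not essential.

**Corollary 3.1 (Other Barriers).** In the linear program of Theorem 3.1, let $F$ be a $\vartheta$-self-concordant barrier for $P$. Along a schedule with at most $k$ pieces, let $\pi^F(\lambda)$ minimize $\varepsilon F(\pi)-(b+Af)^T\pi$. Suppose the gap of $\pi^F$ passes from at least $1$ to at most $2^{-nL}$.

Consider a polygonal line in $P$ that contains, for each $\lambda$, a point whose slacks are within a factor $R$ of those of $\pi^F(\lambda)$. Then this line has $\Omega\big(2^r/(r+\ln(\vartheta R))\big)$ segments.

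**Proof:** By Renegar [9, Theorem 2.3.4], any $\tilde\pi\in P$ with $\nabla F(\pi)^T(\tilde\pi-\pi)\ge0$ is within distance $4\vartheta+1$ of $\pi$ in the local norm at $\pi$. The unit ball of that norm lies in $P$, so $\tilde s\le(4\vartheta+2)s$. At $\pi=\pi^F(\lambda)$ we have $\varepsilon\nabla F(\pi)=b+Af$. Thus Lemma 3.2 holds for $\pi^F$ with $4\vartheta+2$ in place of $nR^2$.

Choose the window as in the proof of Theorem 3.1. Since $t$ and $\psi_\ell$ are slacks, Lemma 3.3 applies to the corners of the polygonal line with $K=4L(4\vartheta+2)R$. ■

## 4. Efficient Choice of a Schedule with $k$ Pieces

**Theorem 4.1 (Upper Bound Theorem).** Let $x^*$ and $(\pi^*,s^*)$ be optimal for LP and LD, and let $p$ be the number of positive components of $s^*$. Let $k\ge1$, $q=\lfloor p/k\rfloor$, and $0<\beta<1$. There are $\varepsilon^0>0$ and a shift $f(\varepsilon)>0$, continuous and piecewise affine on $(0,\varepsilon^0]$ with at most $k$ pieces, with the following properties.

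(i) The exact solution of $Sh(\varepsilon,f(\varepsilon))$ has dual part $\hat\pi$ at $\varepsilon=\varepsilon^0$. As $\varepsilon\to0$, its primal part tends to $x^*$ and its dual gap tends to zero.

(ii) For every $\varepsilon^*\in(0,\varepsilon^0)$, there is a $\beta$-approximate run from the exact solution at $\varepsilon^0$ to the exact solution at $\varepsilon^*$ with at most $C_2\,n^{20}\,2^{5q}/\beta$ steps.

The idea is to steer the dual path along the chord from $\hat\pi$ to $\pi^*$. Along the chord each slack changes its behavior once, from being roughly proportional to $\varepsilon$ to being roughly constant. To track every such change would take $p$ revisions. We instead neglect $q$ of them on each piece, and show that the resulting deviation is governed by linear programs of size $O(q)$.

Multiplying $b,x,f,\varepsilon$ by a common positive constant does not affect the definitions of Section 2. We may therefore assume $x_j^*<1/(n\hat s_j)$ for all $j$, and take $\varepsilon^0=1$. For $0<\varepsilon\le1$, let

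$$\sigma_j(\varepsilon)=\max\{s_j^*,\ n\varepsilon\hat s_j\}.$$

The function $\varepsilon/\sigma_j(\varepsilon)$, extended continuously to $\varepsilon=0$, is nonnegative, nondecreasing, and concave. If $s_j^*=0$ it is constant. Otherwise it has one breakpoint, at $s_j^*/(n\hat s_j)$.

List the $p$ breakpoints in order, with multiplicity. Take as knots $0$, $1$, and every $(q+1)$st breakpoint. Because $p<(q+1)k$, the knots divide $[0,1]$ into at most $\min(k,n+1)$ pieces, each with at most $q$ breakpoints in its interior. Let $\bar y_j(\varepsilon)$ be the piecewise affine interpolant of $\varepsilon/\sigma_j(\varepsilon)$ at the knots. The schedule is

$$f(\varepsilon)=\bar y(\varepsilon)-x^* .$$

By complementarity and our scaling, $f(\varepsilon)>0$. Note that $f_j$ does not tend to zero when $s_j^*=0$.

On a given piece, let $E$ be the set of indices whose breakpoint is interior to that piece, so that $|E|\le q$. Put $h=\bar y/\varepsilon$. By concavity, on this piece

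$$h=h^0+h^1/\varepsilon\ \text{ with constant } h^0,h^1\ge0,\qquad 0<h_j\le1/\sigma_j,\qquad h_j=1/\sigma_j\ \text{ for } j\notin E. \tag{4.1}$$

From now on $x,y,\pi,s$ denote the exact solution at $\varepsilon$. Since $b+Af=A\bar y$, equation (2.3) becomes

$$h^Ts+\sum_j\tilde s_j/s_j=n+h^T\tilde s\qquad\text{for all }\tilde\pi\in P. \tag{4.2}$$

Our reference point is $\bar\pi(\varepsilon)=(1-\varepsilon/2)\pi^*+(\varepsilon/2)\hat\pi$. It lies in $P$ for $0\le\varepsilon\le2$. For $0<\varepsilon\le1$ it satisfies

$$\sigma/(2n)\le\bar s\le2\sigma,\qquad h^T\bar s\le2n. \tag{4.3}$$

**Lemma 4.1 (The Exact Path).** For $0<\varepsilon\le1$ we have $h^Ts\le3n$ and $s\ge\sigma/(6n^2)$, and $s_j\le3n\sigma_j$ for $j\notin E$. Moreover, part (i) of Theorem 4.1 holds.

**Proof:** Taking $\tilde s=\bar s$ in (4.2) gives $h^Ts\le3n$ and $s\ge\bar s/(3n)$. The stated bounds follow from (4.1) and (4.3).

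By (2.1), $\bar y(1)=\hat S^{-1}e/n$. Thus $b+Af(1)=0$, and $\pi(1)=\hat\pi$.

Let $B=\{j\mid s_j^*=0\}$, which is disjoint from every set $E$. In the rest of this proof, implied constants may depend on the data. We have $s_B=O(\varepsilon)$, so the gap $(x^*)^Ts$ tends to zero. The vectors $y_B$ and $\bar y_B$ are bounded, and for $j\notin B$ both $y_j$ and $\bar y_j$ are $O(\varepsilon)$. Since $Ay=A\bar y$, it follows that $A_B(y_B-\bar y_B)=O(\varepsilon)$.

The vector $n\varepsilon\hat s_B-s_B$ lies in the range of $A_B^T$ and is $O(\varepsilon)$. Therefore

$$\sum_{j\in B}\frac{\varepsilon(y_j-\bar y_j)^2}{y_j\bar y_j}=(y_B-\bar y_B)^T(n\varepsilon\hat s_B-s_B)=O(\varepsilon^2).$$

Hence $x-x^*=y-\bar y$ tends to zero. ■

Put $\Gamma=320n^5$. Following [2], call an interval within one piece *polarized* if for each $j$ one of the two functions $s_j(\varepsilon)$ and $s_j(\varepsilon)/\varepsilon$ varies by a factor of at most $\Gamma$ on the interval. Let $\phi_j(\varepsilon)$ denote that function, choosing one if both qualify.

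**Lemma 4.2 (Few Polarized Intervals).** Each piece can be divided into at most $3n^2\,2^{5q}$ polarized intervals.

**Proof:** For $j\notin E$, the function $\sigma_j$ is constant or proportional to $\varepsilon$ on the piece. By Lemma 4.1, such indices require no subdivision. We treat the indices in $E$ in four steps.

*Step 1: A box norm.* The quadratic forms $\|\mathrm{diag}(h^0)A^Tu\|^2$ and $\|\mathrm{diag}(h^1)A^Tu\|^2$ have a positive definite sum. So there is a basis $d^1,\dots,d^m$ of $\mathbb R^m$ in which, for $u=\sum_i u_id^i$, they equal $\sum_i\lambda_i^2u_i^2$ and $\sum_i\nu_i^2u_i^2$, with $\lambda_i,\nu_i\ge0$. Define

$$|u|_\varepsilon=\max_i\ |u_i|\max\{\lambda_i,\ \nu_i/\varepsilon\}.$$

Then

$$|u|_\varepsilon\le\|HA^Tu\|\le2\sqrt m\,|u|_\varepsilon. \tag{4.4}$$

Cut the piece into at most $m+1$ parts, on each of which every maximum $\max\{\lambda_i,\nu_i/\varepsilon\}$ is attained by a fixed term. Consider one part. After rescaling the $d^i$, the indices fall into two classes, according to whether this maximum equals $1$ or $1/\varepsilon$.

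*Step 2: Reduction to $2q$ variables.* Within each class, choose from the vectors $A_E^Td^i$ a basis of their span that has maximum volume. By Cramer's rule, every vector of the class is a combination of the chosen ones with coefficients in $[-1,1]$. Let $U$ be the span of the chosen $d^i$ from both classes. Then $\dim U\le2q$, and

$$\text{for each $u$ there is $u'\in U$ with }\ A_E^Tu'=A_E^Tu\ \text{ and }\ |u'|_\varepsilon\le m|u|_\varepsilon. \tag{4.5}$$

For $j\in E$, define

$$\mu_j(\varepsilon)=\max\Big\{\bar s_j(\varepsilon)-a_j^Tu\ \Big|\ u\in U,\ \ |u|_\varepsilon\le\tfrac1{4n^2},\ \ A_E^Tu\le\bar s_E(\varepsilon)\Big\}. \tag{4.6}$$

*Step 3: Comparison of $\mu_j$ and $s_j$.* We claim that

$$s_j/(20n^4)\le\mu_j\le4n\,s_j. \tag{4.7}$$

Let $u$ be feasible in (4.6), and let $\tilde s=\bar s-A^Tu$. By (4.4), $h_i|a_i^Tu|\le1/(2n)$ for all $i$. For $i\notin E$ we have $h_i\bar s_i\ge1/(2n)$, so $\tilde s_i\ge0$. For $i\in E$ this inequality is imposed in (4.6). Thus $\tilde s$ is a dual feasible slack, and $h^T\tilde s\le3n$. Now (4.2) gives $\tilde s_j\le4ns_j$.

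For the other inequality, take $u=\pi-\bar\pi$. Then $|u|_\varepsilon\le h^Ts+h^T\bar s\le5n$, so the vector $u'$ of (4.5) has $|u'|_\varepsilon\le5n^2$. Let $\tau=1/(20n^4)$. Then

$$\bar s_E-\tau A_E^Tu'=(1-\tau)\bar s_E+\tau s_E\ge\tau s_E .$$

So $\tau u'$ is feasible in (4.6), and $\mu_j\ge\tau s_j$.

*Step 4: The shape of $\mu_j$.* Problem (4.6) is a linear program with at most $5q$ inequalities, whose right-hand sides are affine in $\varepsilon$. Extend these right-hand sides affinely to $0\le\varepsilon\le2$. The problem remains bounded and feasible at $u=0$, with nonnegative value. By duality, $\mu_j$ is the minimum of at most $2^{5q}$ affine functions of $\varepsilon$, one for each vertex of the dual of (4.6).

Each of these functions is nonnegative on $[0,2]$. It therefore has the form $(1-\varepsilon/2)\gamma_0+(\varepsilon/2)\gamma_1$ with $\gamma_0,\gamma_1\ge0$. For $\varepsilon\le1$, this lies between $\frac12$ and $2$ times $\max\{\gamma_0,\varepsilon\gamma_1\}$. Hence at most $2\cdot2^{5q}$ cuts ensure that $\mu_j$ or $\mu_j/\varepsilon$ varies by a factor of at most $4$ between consecutive cuts. By (4.7), $s_j$ or $s_j/\varepsilon$ then varies by a factor of at most $320n^5$.

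Making these cuts for all $j\in E$ and in all parts produces at most $(m+1)(2q\,2^{5q}+1)\le3n^2\,2^{5q}$ intervals. ■

A polarized interval may be arbitrarily long on a logarithmic scale. The next lemma, which is proved in the Appendix, shows that the total movement of $\phi$ on it is nevertheless bounded.

**Lemma 4.3 (Bounded Variation).** On a closed polarized interval not containing $0$, the curve $\varepsilon\mapsto(\ln\phi_1(\varepsilon),\dots,\ln\phi_n(\varepsilon))$ has Euclidean length at most $7n^{3/2}\Gamma^3$.

**Proof of Theorem 4.1.** Part (i) is contained in Lemma 4.1. For part (ii), intersect the intervals of Lemma 4.2 with $[\varepsilon^*,1]$. By Lemma 4.3, each can be divided into at most $1+14n^{3/2}\Gamma^3/\beta$ subintervals $[\varepsilon',\varepsilon'']$ on which the vector $\Delta=\ln\phi(\varepsilon'')-\ln\phi(\varepsilon')$ has $\|\Delta\|\le\beta/2$.

On each subinterval, interpolate the exact solutions at the two ends affinely in $\varepsilon$. Since $f$ is affine there, this interpolates $y$ as well, and (2.2) is preserved. Let $\check y$ and $\check s$ be the interpolants.

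If $\phi_j=s_j$, then $\check s_j$ is a weighted average of $\phi_j(\varepsilon')$ and $\phi_j(\varepsilon'')$, and $\check y_j/\varepsilon$ is a weighted average of their reciprocals. If $\phi_j=s_j/\varepsilon$, the same is true of $\check s_j/\varepsilon$ and $\check y_j$. In both cases $|\ln(\check y_j\check s_j/\varepsilon)|\le|\Delta_j|\le1/2$. Hence $|1-\check y_j\check s_j/\varepsilon|\le2|\Delta_j|$, and the interpolated pair is $\beta$-approximate.

The total number of steps is at most

$$(n+1)\cdot3n^2\,2^{5q}\cdot\big(1+14n^{3/2}\Gamma^3/\beta\big)\le C_2\,n^{20}\,2^{5q}/\beta. \qquad ■$$

## 5. The Number of Revisions Needed

Let $N(n,k)$ be the least $N$ with the following property. For every linear program with $n$ variables and a bounded, strictly feasible dual region, and for every positive target gap, there is a schedule with at most $k$ pieces and a $.25$-approximate run along it that starts at the dual center, reaches the target gap, and has at most $N$ steps.

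**Corollary 5.1 (The Tradeoff).** For $n\ge120k$,

$$\Omega\!\left(\frac{2^{\,n/(40k)}}{n/k+\ln n}\right)\le N(n,k)\le O\big(n^{20}\,2^{5n/k}\big),$$

and the upper bound holds for all $k\ge1$. In particular, $N(n,k(n))$ is bounded by a polynomial in $n$ if and only if $k(n)=\Omega(n/\log n)$.

**Proof:** In the linear program of Theorem 3.1, the gap $t$ is a slack with maximum $2^n$. By (2.1), the center has gap at least $2^n/n\ge1$. A $.25$-approximate run is $\frac43$-wide, so Theorem 3.1 gives the lower bound. Theorem 4.1 with $p\le n$ gives the upper bound. ■

For a particular linear program, Theorem 4.1 can say much more than Corollary 5.1, because it depends on $p$ rather than on $n$. Take the example of [1] as the dual problem. The origin is optimal there, and all but two of the inequalities are tight at the origin. With $p=2$ and $k=1$, one affine shift gives a run with polynomially many steps, although the unshifted path requires exponentially many.

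Thus a shift can straighten a path by an exponential factor. By Theorem 3.1, however, a method that follows its shifted path in the sense of Section 2, with a neighborhood of polynomial width, cannot be strongly polynomial if it makes $o(n/\log n)$ revisions. This is so however the shifts are computed. Theorem 4.1 shows that with on the order of $n/\log n$ revisions a short run always exists. It does not say how to find the shifts without first solving the problem.

## Appendix

We prove Lemma 4.3. The argument adapts to shifted paths the analysis of polarized intervals in [2], which in turn builds on Vavasis and Ye [10].

Let the interval be $[\varepsilon_-,\varepsilon_+]$, and write $\theta_-=\varepsilon_-/\varepsilon$ and $\theta_+=\varepsilon/\varepsilon_+$. Let $D$ be the diagonal matrix with $D_{jj}=1$ if $\phi_j=s_j/\varepsilon$ and $D_{jj}=0$ if $\phi_j=s_j$. Let $Q$ be the orthogonal projection onto the range $\mathcal L$ of $S^{-1}A^T$. Note that $\mathcal L^\perp=S\ker A$. Put $\chi=\|(I-Q)DQ\|$.

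**Proposition A.1.** $\displaystyle\int_{\varepsilon_-}^{\varepsilon_+}\chi\,\frac{d\varepsilon}{\varepsilon}\le2m\Gamma^2$.

**Proof:** Let $\tau_1\le\dots\le\tau_m$ be the eigenvalues of $QDQ$ on $\mathcal L$, and let $\kappa_i=\sqrt{\tau_i/(1-\tau_i)}\in[0,\infty]$. Since $D^2=D$, we have $\chi^2=\|QDQ-(QDQ)^2\|=\max_i\tau_i(1-\tau_i)$. Hence $\chi\le\sum_i\min(\kappa_i,1/\kappa_i)$.

By the Courant–Fischer theorem, $\kappa_i$ is the $i$th min-max value, over $u\neq0$, of the ratio

$$\|DS^{-1}A^Tu\|\big/\|(I-D)S^{-1}A^Tu\| .$$

For each $u$, the product of $\varepsilon$ and this ratio varies by a factor of at most $\Gamma^2$ on the interval. So $\kappa_i$ is identically $0$, identically $\infty$, or within a factor $\Gamma^2$ of $\varepsilon_i/\varepsilon$ for some constant $\varepsilon_i>0$. The result follows from $\int_0^\infty\min(\varepsilon_i/\varepsilon,\varepsilon/\varepsilon_i)\,d\varepsilon/\varepsilon=2$. ■

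**Proof of Lemma 4.3.** Let $v=\varepsilon S^{-1}(ds/d\varepsilon)$, which lies in $\mathcal L$. Differentiating $Ay=A(\varepsilon h^0+h^1)$, with $y=\varepsilon S^{-1}e$, shows that $e-v-Sh^0\in\mathcal L^\perp$. Thus $v=Q(e-Sh^0)$, and

$$\frac{d\ln\phi}{d\ln\varepsilon}=v-De=Q(I-D)(e-Sh^0)-QDSh^0-(I-Q)De. \tag{A.1}$$

By Lemma 4.1, $0\le h_j^0s_j\le3n\le\Gamma$ throughout the interval. We bound the three terms of (A.1) in turn.

*First term.* The vector

$$w=\frac1\varepsilon S\big(y-y(\varepsilon_-)-(\varepsilon-\varepsilon_-)h^0\big)$$

lies in $\mathcal L^\perp$. It equals $e-Sh^0-\omega$, where $\omega_j=\theta_-\big(s_j/s_j(\varepsilon_-)-h_j^0s_j\big)$. By polarization, $|\omega_j|\le\Gamma$ for all $j$, and $|\omega_j|\le\Gamma\theta_-$ when $D_{jj}=0$. So $\|w\|\le2\sqrt n\,\Gamma$. Also $Q(I-D)w=-QD(I-Q)w$. Hence the first term has norm at most $\sqrt n\,\Gamma(2\chi+\theta_-)$.

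*Second term.* If $D_{jj}=1$, then $h_j^0s_j\le\Gamma\theta_+h_j^0s_j(\varepsilon_+)\le3n\Gamma\theta_+$. Hence the second term has norm at most $3n^{3/2}\Gamma\theta_+$.

*Third term.* The vector $w'=e-S^{-1}s(\varepsilon_-)$ lies in $\mathcal L$. It satisfies $\|w'\|\le\sqrt n\,\Gamma$ and $\|D(e-w')\|\le\sqrt n\,\Gamma\theta_-$. Since $(I-Q)Dw'=(I-Q)DQw'$, the third term has norm at most $\sqrt n\,\Gamma(\chi+\theta_-)$.

The integrals of $\theta_-$ and $\theta_+$ against $d\varepsilon/\varepsilon$ are each at most $1$. With Proposition A.1, the length of the curve is therefore at most

$$\sqrt n\,\Gamma\,(6m\Gamma^2+2+3n)\le7n^{3/2}\Gamma^3. \qquad ■$$
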